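# A Short Stability Analysis of Precision Bipartite Consensus Tracking for Uncertain Stochastic Networked Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The main theorem of Lewis (arXiv:2204.07796) states that a fuzzy fault-tolerant controller keeps all signals of a stochastic nonlinear multiagent system bounded in probability, and gives the bipartite consensus errors a prescribed precision in a prescribed time. Its proof uses two conditions absent from the statement: the fuzzy approximations stay valid along the trajectory, and the filter errors stay below fixed constants. Under these conditions, we prove the theorem for the same controller by one Lyapunov computation, with no approximation theory. Without them the statement is false, and we give a plant on which it fails for every choice of design parameters. We then obtain both conclusions without these conditions by replacing the controller with a static barrier feedback. This result uses only the original assumptions: a rooted, structurally balanced graph, known control directions, and bounded faults that leave a uniformly positive control effectiveness. Its proof applies one lemma repeatedly.

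## I. INTRODUCTION

In a multiagent system (MAS) with cooperative and antagonistic links, the natural tracking goal is bipartite: one group follows the leader, and the other follows its negative [2]. Lewis [1] studied this task for strict-feedback agents with unknown nonlinearities, Brownian disturbances and actuator faults. Theorem 1 of [1] asserts boundedness in probability of all signals, together with any prescribed precision after a prescribed time. Its proof, the only one known to us, is a step-by-step recursion that combines quartic Lyapunov functions [3], command filters [4] and fuzzy logic systems (FLSs).

However, an FLS approximates only on a compact set, which a diffusion may leave. Akbari *et al.* [5] stress this escape risk for neural controllers. The proof in [1] also takes a bound on the filter errors from the literature without verifying it for the stochastic closed loop.

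For deterministic plants, prescribed performance needs neither approximators nor filters. Bechlioulis and Rovithakis [6] showed this with a cascade of barrier feedbacks, and related protocols for networks appear in [7], [8]. For stochastic plants, Jagtap and Dimarogonas [9] prescribe performance in the sense of moments, and Berger and Nüske [10] apply funnel control to the mean of Langevin dynamics. The induction in [6] needs a constant bound on the derivative of each virtual control, which is unavailable under Brownian noise.

The contributions of this paper are as follows.

1) We give a short proof of [1, Theorem 1] for the controller of [1], under the two trajectory conditions (H1) and (H2) that the original proof uses (Theorem 1).

2) We prove both conclusions without these conditions, under the assumptions of [1], for a different controller of the type in [6] (Theorem 2). The key step replaces the constant bounds of [6] by bounds in probability on unit time intervals.

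3) We show that the printed statement, with its own controller and no further condition, is false (Proposition 1). It therefore cannot be proved literally. Theorem 1 repairs its hypotheses, and Theorem 2 repairs its controller.

Section II contains the lemmas, and Section III states the problem. Section IV describes the controllers, and Section V proves the theorems. Section VI gives the counterexample, and Section VII concludes.

**Notations:** $\mathbf 1$ is the all-ones vector, and scalar functions act on vectors entrywise. $\varpi$ is a standard vector Brownian motion, with a filtration satisfying the usual conditions. $\mathcal LU$ is the drift of an Itô process $U$. Initial states are deterministic, and $C$ denotes a constant that may change between formulas.

## II. PRELIMINARY KNOWLEDGE

### A. Graph Theory

Follower $i\in\{1,\dots,N\}$ receives information from follower $m$ with signed weight $a_{im}$, where $a_{ii}=0$, and from the leader with weight $b_i$. Put $q_i=\sum_m|a_{im}|+|b_i|$, $Q=\mathrm{diag}(q_i)$ and $H=Q-[a_{im}]$.

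*Assumption 1:* Every follower is reachable from the leader. The graph is structurally balanced: there is $S=\mathrm{diag}(S_i)$, $S_i=\pm1$, with $a_{im}=S_iS_m|a_{im}|$ and $b_i=S_i|b_i|$.

The next fact and its proof are standard; see [11].

*Lemma 1:* Under Assumption 1, $PH+H^\top P$ is positive definite for some positive diagonal $P$. In particular, $H$ is invertible.

*Proof:* Conjugating by $S$, we may assume $a_{im}\ge0$. The matrix $\Pi=Q^{-1}[a_{im}]$ is substochastic, and reachability makes every row sum of $\Pi^N$ less than one. Hence $H^{-1}=\sum_{k\ge0}\Pi^kQ^{-1}$, so $\mu=H^{-1}\mathbf 1$ and $\mu'=H^{-\top}\mathbf 1$ are positive vectors.

Take $P=\mathrm{diag}(\mu_i'/\mu_i)$ and $\Sigma=PH+H^\top P$. The off-diagonal entries of $\Sigma$ are nonpositive, and $\Sigma\mu=P\mathbf 1+\mathbf 1>0$. Thus the symmetric matrix $\mathrm{diag}(\mu)\Sigma\,\mathrm{diag}(\mu)$ is strictly diagonally dominant with positive diagonal. ∎

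### B. Stochastic Stability Estimates

All processes are defined on $[0,T_*)$, where $T_*$ is the lifetime of the closed-loop solution. If $T_*<\infty$, the solution leaves every compact subset of the controller's domain before $T_*$. We write $\|X\|_I$ for the supremum of $\|X(t)\|$ over $I\cap[0,T_*)$, with $\sup\varnothing=0$.

The first estimate is the classical supermartingale bound [12].

*Lemma 2:* Let $T\le T_*$ be a stopping time. Let $U\ge0$ be an Itô process with $U(t_0)\le a$ and $\mathcal LU\le h(t)$ on $[t_0,T)$, where $a,h\ge0$ are deterministic. Then, for $t\ge t_0$ and $L>0$, both $\mathbb E[U(t);\,t<T]$ and $L\,\mathbb P(\|U\|_{[t_0,t]\cap[0,T)}>L)$ are at most $a+\int_{t_0}^th$.

*Proof:* Let $T_k\uparrow T_*$ localize the stochastic integral in $dU$. For any stopping time $\theta\in[t_0,t]$, stopping at $\theta\wedge T\wedge T_k$ gives $\mathbb E[U(\theta);\,\theta<T\wedge T_k]\le a+\int_{t_0}^th$. Let $k\to\infty$. Take $\theta=t$ for the first bound. For the second, take the minimum of $t$ and the first time at which $U\ge L$. ∎

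*Definition 1:* A process $X$ is *tame* if
$$\lim_{R\to\infty}\ \sup_{t\ge0}\ \mathbb P(\|X\|_{[t,t+1]}>R)=0 .$$

Bounded processes are tame. By the union bound, so is any everywhere continuous function of finitely many tame processes, and intervals of length two give the same notion.

Throughout, $\phi(s)=\tan s+\tan^3s$. The following lemma is used only for Theorem 2.

*Lemma 3:* Let $s$ take values in $(-\pi/2,\pi/2)^\ell$ on $[0,T_*)$ and satisfy
$$ds=\big(-G\phi(s)+A\big)dt+B\,d\varpi. \tag{1}$$
Suppose that a constant positive diagonal $D$ satisfies $y^\top DG(t)y\ge\|y\|^2$ for all $y$ and $t$. If $A$ and $B$ are tame, then so is $\tan s$.

*Proof:* Put $e=\tan s$ and $W=\frac12e^\top De$. We have $(\frac12\tan^2)'=\phi$ and $\phi'=(1+3\tan^2)(1+\tan^2)$. Whenever $\|A\|+\|B\|\le R$, Itô's formula therefore gives
$$\mathcal LW\le\sum_i\big[-e_i^6+C(1+e_i^4)\big]\le C_R-W^2,$$
with positive constants $C$ and $C_R$ depending only on $R$ and $D$.

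Fix $t_0\ge0$. Let $T$ be the first time from $t_0$ on at which $\|A\|+\|B\|>R$, or $T_*$ if there is none. To remove the dependence on $W(t_0)$, we use a time weight, a familiar device for superlinearly damped equations. The process $U=(t-t_0)^2W$ vanishes at $t_0$, and on $[t_0,T)$,
$$\mathcal LU\le 2(t-t_0)W-(t-t_0)^2W^2+C_R(t-t_0)^2\le1+C_R(t-t_0)^2 .$$
Since $W\le U$ for $t\ge t_0+1$, Lemma 2 yields
$$\mathbb P(\|W\|_{[t_0+1,t_0+2]}>L)\le \mathbb P\big(\|A\|_{[t_0,t_0+2]}+\|B\|_{[t_0,t_0+2]}>R\big)+\frac{2+3C_R}{L}. \tag{2}$$
Choosing first $R$ and then $L$ makes the right side small uniformly in $t_0$. For the interval $[0,2]$, take $t_0=0$ and $U=W$. The last term then becomes $(W(0)+2C_R)/L$. ∎

### C. Finite-Time Performance Function

Fix a settling time $T_s>0$ and a precision $\sigma_\infty>0$. Let $\sigma$ be any nonincreasing $C^1$ function with $\sigma(t)=\sigma_\infty$ for $t\ge T_s$, and put $\kappa=\pi/(2\sigma)$. Then $\kappa$ and $\dot\kappa$ are bounded, and $\kappa\ge\kappa(0)>0$.

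The function in [1] is $\sigma_\infty+(\sigma_0-\sigma_\infty)\exp(\varsigma(1-w))$ for $t<T_s$, where $w=T_s/(T_s-t)$, $\varsigma\ge1$ and $\sigma_0>\sigma_\infty$. It qualifies because its derivative is $O(w^2\exp(-\varsigma w))$, which tends to zero as $t\uparrow T_s$.

### D. Fuzzy Logic System

A fuzzy basis vector $\Phi$ has nonnegative entries that sum to one. We use only the consequence $\|\Phi\|\le1$.

## III. PROBLEM FORMULATION

Follower $i$ has order $n_i\ge2$, output $y_i=x_{i1}$ and dynamics
$$\begin{aligned}
dx_{ij}&=(x_{i,j+1}+f_{ij})dt+g_{ij}\,d\varpi,\qquad 1\le j\le n_i,\\
x_{i,n_i+1}&:=\sum_{h=1}^Ml_{ih}\big(\rho_{ih}(t)u_{ih}+\nu_{ih}(t)\big).
\end{aligned}\tag{3}$$
The unknown functions $f_{ij}$ and $g_{ij}$ of $(x_{i1},\dots,x_{ij})$ are locally Lipschitz and vanish at the origin. The piecewise constant functions $\rho_{ih}\in[0,1]$ and $\nu_{ih}$ describe the faults. The leader signal $y_r$ and its derivative are bounded. Put $\beta_i=\sum_h|l_{ih}|\rho_{ih}$ and $\nu_i=\sum_hl_{ih}\nu_{ih}$.

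*Assumption 2:* Each follower always has an actuator that has not failed totally. As in the last design step of [1], this is understood uniformly in time: $\beta_i\ge\varrho_i$ for an unknown constant $\varrho_i>0$, and $\nu_i$ is bounded.

*Assumption 3:* Each $\mathrm{sgn}(l_{ih})$ is known.

Both controllers below have the form $u_{ih}=\mathrm{sgn}(l_{ih})u_i$, so that $x_{i,n_i+1}=\beta_iu_i+\nu_i$. The bipartite consensus errors are the entries of
$$z=Hy-by_r=H(y-S\mathbf 1y_r). \tag{4}$$
An initial state is *admissible* if $|z_i(0)|<\sigma(0)$ for all $i$.

*Control Objectives:*

(a) All signals are semi-globally uniformly ultimately bounded in probability. We use this in the following sense. For a given compact set of admissible initial states, $T_*=\infty$ almost surely, and every signal $X$ satisfies $\sup_{t\ge0}\mathbb P(|X(t)|>R)\to0$ as $R\to\infty$, uniformly over that set.

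(b) Almost surely, $|z_i(t)|<\sigma(t)$ for all $i$ and all $t\ge0$.

By (4), objective (b) gives $\|y-S\mathbf 1y_r\|<\sqrt N\|H^{-1}\|\sigma_\infty$ almost surely for $t\ge T_s$. This implies the tracking estimate in expectation [1, (41)].

## IV. FAULT-TOLERANT CONTROLLER DESIGN

### A. Error Transformation

Put
$$F_i=q_if_{i1}-\sum_ma_{im}(x_{m2}+f_{m1}),\qquad \Lambda_i=q_ig_{i1}-\sum_ma_{im}g_{m1}.$$
Then
$$dz_i=(q_ix_{i2}+F_i-b_i\dot y_r)dt+\Lambda_i\,d\varpi. \tag{5}$$
As in [1], let $e_i=\tan(\kappa z_i)$ and $\xi_i=\kappa(1+e_i^2)$ on the domain $|z_i|<\sigma$. Itô's formula gives
$$de_i=\xi_i\Big[dz_i+\big(\kappa e_i\|\Lambda_i\|^2-z_i\dot\sigma/\sigma\big)dt\Big]. \tag{6}$$
The second-order term $\kappa e_i\|\Lambda_i\|^2$ is missing from [1, (15)]. Our proof includes it.

### B. The Fuzzy Controller

We restate the controller of [1] in a uniform notation, dropping the index $i$. The design parameters $k_j,\tau_j,\lambda_j,\varepsilon_{j1},\dots,\varepsilon_{j4},\varepsilon,\epsilon,\delta,\bar\delta,\Gamma,\bar\Gamma,\Psi,\bar\Psi$ are positive. Set
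$$\zeta_1=e,\quad\psi_1=\xi,\quad\gamma_1=q\xi;\qquad \zeta_j=x_j-\alpha^*_{j-1},\quad\psi_j=\gamma_j=1\quad(j\ge2).$$
The compensated errors are $v_j=\zeta_j-\eta_j$, and the filter errors are $\chi_j=\alpha_j^*-\alpha_j$ for $j<n$. The filters are $\tau_j\dot\alpha_j^*=-\chi_j$, with $\chi_j(0)=0$. With the conventions $\gamma_0=\eta_0=\eta_{n+1}=\chi_n=0$, the compensation signals obey
$$\dot\eta_j=-(k_j+1)\eta_j-\gamma_{j-1}\eta_{j-1}+\gamma_j(\eta_{j+1}+\chi_j-\lambda_j\,\mathrm{sgn}\,\eta_j). \tag{7}$$
The virtual controllers are
$$\begin{aligned}
\alpha_1&=-\frac{(k_1+1)\zeta_1+K_1v_1}{\gamma_1}+\frac{b\dot y_r+z\dot\sigma/\sigma}{q},\\
\alpha_j&=-(k_j+1)\zeta_j-K_jv_j-\gamma_{j-1}\eta_{j-1}+\dot\alpha^*_{j-1}\qquad(2\le j\le n),
\end{aligned}\tag{8}$$
where
$$\begin{aligned}
K_j&=\hat\Theta p_j+\tfrac34\varepsilon_{j4}^2\psi_j^4+\tfrac{27}{256}\gamma_{j-1}^4+\tfrac34\big(\varepsilon_{j2}^{4/3}+1_{j<n}\big)\psi_j^{4/3},\\
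p_j&=\tfrac34(\varepsilon_{j1}\psi_j\|\Phi_{j1}\|)^{4/3}+\tfrac34(\varepsilon_{j3}\psi_j^2\|\Phi_{j2}\|)^2 .
\end{aligned}$$
The input and the adaptive laws are
$$\bar u=-\alpha_n+\hat\vartheta\tanh(v_n^3/\epsilon),\qquad u=-\frac{v_n^3\hat\varphi^2\bar u^2}{\sqrt{v_n^6\hat\varphi^2\bar u^2+\varepsilon^2}}, \tag{9}$$
$$\dot{\hat\Theta}=\delta\sum_jp_jv_j^4-\bar\delta\hat\Theta,\qquad
\dot{\hat\vartheta}=\Gamma v_n^3\tanh(v_n^3/\epsilon)-\bar\Gamma\hat\vartheta,\qquad
\dot{\hat\varphi}=\Psi v_n^3\bar u-\bar\Psi\hat\varphi. \tag{10}$$

*Remark 1:* We read two points of [1] as its own cancellations require. The first term of [1, (28)] contains $\zeta_j$, as in [1, (26), (31)]. For $n=2$, the last step keeps the factor $\gamma_1$, as in [1, (37)]. Since (7) is discontinuous, we allow any $\mathrm{sgn}\,0\in[-1,1]$. Like [1], we take local existence for this controller as given, and our statements apply to every maximal solution.

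### C. The Barrier Controller

The second controller keeps the error transformation of [1] and uses the cascade structure of [6]:
$$s_{i1}=\kappa z_i,\qquad \alpha_{ij}=-k_{ij}\phi(s_{ij}),\qquad s_{ij}=\kappa_{ij}(x_{ij}-\alpha_{i,j-1})\ \ (j\ge2),\qquad u_i=\alpha_{in_i}. \tag{11}$$
Its domain is the set where all $|s_{ij}|<\pi/2$. The gains $k_{ij}>0$ are arbitrary. The constants $\kappa_{i2},\kappa_{i3},\dots>0$ are chosen in turn so small that $|s_{ij}(0)|<\pi/2$ on the given compact set of initial states. Follower $i$ measures only its own state and $z_i$.

## V. STABILITY ANALYSIS

The proof in [1] uses the following conditions along the whole trajectory.

**(H1)** $F_i$, $\Lambda_i$, and $f_{ij},g_{ij}$ for $j\ge2$, are bounded by a constant.

**(H2)** $|\chi_{ij}|\le\lambda_{ij}$.

Indeed, in [1, (19), (20)] and the later steps, each of $F_i$, $\|\Lambda_i\|^2$, $f_{ij}$ and $\|g_{ij}\|^2$ is written as $\theta^\top\Phi$ plus a bounded error, with $\theta$ constant. Since $\|\Phi\|\le1$, this implies (H1). Condition (H2) is invoked after [1, (37)]. Both conditions are restrictive under noise, so we also allow them to hold only up to a stopping time.

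*Theorem 1:* Consider (3) with the fuzzy controller (7)–(10), under Assumptions 1–3 and from admissible initial states. Suppose that (H1) and (H2) hold on $[0,T)$ for a stopping time $T\le T_*$. Then every signal $X$ satisfies
$$\lim_{R\to\infty}\ \sup_{t\ge0}\ \mathbb P(|X(t)|>R,\ t<T)=0,$$
and almost surely $T<T_*$ or $T=\infty$. In particular, if (H1) and (H2) hold as long as the solution exists, then objectives (a) and (b) are achieved.

*Proof:* Fix a follower and work on $[0,T)$. For $j<n$, substitute $x_{j+1}=v_{j+1}+\eta_{j+1}+\chi_j+\alpha_j$ into (3), (5) and (6). For $j=n$, define $v_{n+1}=\beta u-\alpha_n$. Using (8) and subtracting (7), we get
$$dv_j=\big[-(k_j+1+K_j)v_j+\gamma_jv_{j+1}+\psi_j^3A_j\big]dt+\psi_jB_j\,d\varpi,\qquad 1\le j\le n, \tag{12}$$
where
$$\begin{aligned}
A_1&=\xi^{-2}\big(F+q\lambda_1\mathrm{sgn}\,\eta_1+\kappa e\|\Lambda\|^2\big),& B_1&=\Lambda,\\
A_j&=f_j+\lambda_j\mathrm{sgn}\,\eta_j+1_{j=n}\,\nu,& B_j&=g_j\quad(j\ge2).
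\end{aligned}$$
These coefficients are bounded, by (H1) and the inequalities $\xi\ge\kappa(0)$ and $|\kappa e|\le\xi$.

Put $\tilde\varphi=1-\varrho\hat\varphi$ and
$$V=\frac14\sum_{j=1}^nv_j^4+\frac{\hat\Theta^2}{2\delta}+\frac{\hat\vartheta^2}{2\Gamma}+\frac{\tilde\varphi^2}{2\varrho\Psi}.$$
Three inequalities control $\mathcal LV$. First, a quartic with negative leading coefficient is bounded above, so
$$-\tfrac34\varepsilon_{j4}^2(\psi_jv_j)^4+A_j(\psi_jv_j)^3+\tfrac32\|B_j\|^2(\psi_jv_j)^2\le C. \tag{13}$$
Second, Young's inequality gives, for $j<n$,
$$\gamma_jv_j^3v_{j+1}\le v_j^4+\tfrac{27}{256}\gamma_j^4v_{j+1}^4 .$$
Third, with $w=v_n^3\hat\varphi\bar u$,
$$v_n^3\beta u=-\frac{\beta w^2}{\sqrt{w^2+\varepsilon^2}}\le-\varrho\big(\sqrt{w^2+\varepsilon^2}-\varepsilon\big)\le\varrho\varepsilon-\varrho w .$$
With (12) and the formula for $K_j$, these yield
$$\mathcal L\Big(\frac14\sum_{j=1}^nv_j^4\Big)\le-\sum_{j=1}^nk_jv_j^4-\hat\Theta\sum_{j=1}^np_jv_j^4-\hat\vartheta v_n^3\tanh(v_n^3/\epsilon)+\tilde\varphi v_n^3\bar u+C .$$
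By (10), the derivatives of the last three terms of $V$ cancel the three terms here that contain estimates. Since $\varrho\hat\varphi\tilde\varphi=\tilde\varphi-\tilde\varphi^2\le(1-\tilde\varphi^2)/2$, what remains is
$$\mathcal LV\le-cV+C,\qquad c=\min\{4k_1,\dots,4k_n,\bar\delta,\bar\Gamma,\bar\Psi\}.$$
Lemma 2, applied to $\exp(ct)V$, shows that $V$ is almost surely bounded on bounded subsets of $[0,T)$, and that
$$\mathbb E[V(t);\,t<T]\le V(0)\exp(-ct)+C/c. \tag{14}$$

The couplings in (7) are skew-symmetric, so (H2) gives
$$\tfrac12\tfrac{d}{dt}\|\eta\|^2\le\sum_j\gamma_j(|\chi_j|-\lambda_j)|\eta_j|\le0 .$$
Also $|\dot\alpha_j^*|\le\lambda_j/\tau_j$, and $y=H^{-1}(z+by_r)$ is bounded. It follows in turn that the estimates, $\zeta_j$, $\xi$, $\alpha_j$, $\alpha_j^*$, $x_j$, $\bar u$ and $|u|\le|\hat\varphi\bar u|$ are bounded by polynomials in $V$.

Markov's inequality and (14) now prove the first claim, uniformly over compact sets of initial states. If $T<\infty$, then all signals, including every $e_i$, are almost surely bounded on $[0,T)$, so $T<T_*$. Taking $T=T_*$ gives $T_*=\infty$ almost surely, and hence (a) and (b). ∎

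*Remark 2:* The function $V$ is the Lyapunov function of [1] with the ideal values of $\hat\Theta$ and $\hat\vartheta$ replaced by zero. The treatment of $\hat\varphi$ and $\eta$ follows [1]. The simplification comes from (13), an instance of nonlinear damping [13]. One term already in the controller absorbs the unknown drift, the diffusion, the additive fault and the omitted Itô term. The approximation theorem, the ideal weights, the inequality for $\tanh$ and the recursion over Lyapunov functions are then unnecessary.

The next theorem needs neither (H1) nor (H2), and it places no growth condition on $f_{ij}$ or $g_{ij}$.

*Theorem 2:* Under Assumptions 1–3, for any compact set of admissible initial states, the barrier controller (11) achieves objectives (a) and (b) for (3). Moreover, all signals are tame.

*Proof:* The closed-loop coefficients are locally Lipschitz in the state, so a unique maximal solution exists. On $[0,T_*)$ all $|s_{ij}|<\pi/2$, and hence
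$$x_{i,j+1}=-\beta_{ij}k_{ij}\phi(s_{ij})+\text{a bounded process}, \tag{15}$$
where $\beta_{ij}=1$ for $j<n_i$ and $\beta_{in_i}=\beta_i$. We show by induction on $j$ that $x_{i1},\dots,x_{ij}$, $\tan s_{ij}$, and the drift and diffusion coefficients of $s_{ij}$ are tame.

**Step 1:** The vector $y=H^{-1}(z+by_r)$ is bounded, so all $f_{i1}$ and $g_{i1}$ are bounded. Let $\mathcal K=\mathrm{diag}(k_{i1})$. By (5) and (15), the vector $\kappa z$ satisfies (1) with $G=\kappa H\mathcal K$ and bounded $A,B$. By Lemma 1, a large multiple of $\mathcal KP$ serves as $D$. Lemma 3 shows that each $\tan s_{i1}$ is tame. Since $G$ is bounded, so are the coefficients of $s_{i1}$.

**Step $j$ $(2\le j\le n_i)$:** The functions $\phi,\phi',\phi''$ are polynomials in $\tan$. By Itô's formula and the previous step, $\alpha_{i,j-1}$ and its drift and diffusion coefficients are tame. By (15), so is $x_{ij}$, and hence so are $f_{ij}$ and $g_{ij}$. Thus
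$$ds_{ij}=\kappa_{ij}\big[(x_{i,j+1}+f_{ij})dt+g_{ij}\,d\varpi-d\alpha_{i,j-1}\big]$$
has the form (1), with tame $A,B$ and with $G=\kappa_{ij}\beta_{ij}k_{ij}$. This scalar lies between two positive constants, so Lemma 3 completes the step.

All states, all $\tan s_{ij}$ and all inputs are therefore tame. In particular, they are almost surely bounded on bounded subsets of $[0,T_*)$. The solution cannot leave every compact subset of the domain in finite time, so $T_*=\infty$ almost surely. Now $|s_{i1}|<\pi/2$ is (b).

Tameness gives (a). The bounds are uniform over the initial set, because the initial state enters Lemma 3 only through an upper bound on $W(0)$. ∎

## VI. A COUNTEREXAMPLE

We show that (H1) and (H2) cannot both be deleted from Theorem 1. Take one follower with one healthy actuator, $b_1=l_{11}=1$, $y_r\equiv2$, $\sigma_\infty\le1$ and scalar noise. Let
$$dx_1=x_2\,dt,\qquad dx_2=\big[u+x_2(1+x_2^2)^3\big]dt+\min\{|x_1|,1\}(1+x_2^2)^2d\varpi. \tag{16}$$
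This plant has the form (3) and satisfies Assumptions 1–3. Write $Z=(e,\alpha_1^*,\eta_1,\eta_2,\hat\Theta,\hat\vartheta,\hat\varphi)$.

*Proposition 1:* Apply the fuzzy controller to (16), with any design parameters, any fuzzy bases and any admissible initial state. Then $\mathbb P(T_*<\infty)>0$, and for every $R$,
$$\lim_{t\to\infty}\mathbb P(t<T_*,\ \|Z(t)\|\le R)=0 .$$
In particular, objective (a) fails.

*Proof:* Fix $R$ and $t_0\ge T_s$, and work on $\mathcal E=\{t_0<T_*,\ \|Z(t_0)\|\le R\}$. On $[t_0,T_*)$ we have $x_1>1$. Put $Y=\arctan x_2$ and $J(t)=\int_{t_0}^t(1+x_2^2)^2$. Itô's formula gives
$$dY=\frac{u}{1+x_2^2}\,dt+\dot J^{1/2}d\varpi .$$
The process $Z$ has no diffusion term. While $\|Z\|\le R+1$, the quantities $v_2$, $\bar u$ and $u$ are $O(1+|x_2|)$. Equations (6)–(10) then give $\|\dot Z\|+|u|\le C_0\dot J$, with $C_0\ge1$ independent of $t_0$.

Let $T$ be the time at which $J$ reaches $1/C_0$, or $T_*$ if it does not. Then $\|Z\|\le R+1$ on $[t_0,T)$. Also $T\le t_0+1$, because $\dot J\ge1$.

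Choose $m>0$ so large that $a:=m^2/2-C_0m\ge C_0(m\pi+1)$. On $[t_0,T)$, the process $U=\exp\big(m(Y-\pi/2)-aJ\big)$ lies in $(0,1)$ and satisfies
$$\mathcal LU=mU\Big(\frac{u}{1+x_2^2}+C_0\dot J\Big)\ge0 .$$
It is thus a bounded submartingale, and its limit at $T$ obeys
$$\mathbb E[U(T-);\mathcal E]\ge\exp(-m\pi)\,\mathbb P(\mathcal E).$$
On $\{T<T_*\}$ we have $U(T)\le\exp(-m\pi-1)<\frac12\exp(-m\pi)$. Therefore
$$\mathbb P(t_0<T_*\le t_0+1)\ge\tfrac12\exp(-m\pi)\,\mathbb P(\mathcal E).$$
The left side tends to zero as $t_0\to\infty$, which proves the limit. If $T_*=\infty$ almost surely, then $\mathbb P(\mathcal E)=0$ for every $R$, which is impossible. ∎

## VII. CONCLUSIONS

The main theorem of [1] is false as printed. Under the two trajectory conditions that its proof uses, it follows from one Lyapunov computation. Under Assumptions 1–3 alone, both of its conclusions hold for a static barrier controller, by induction on Lemma 3. The inputs of that controller are bounded in probability, and we claim no deterministic or moment bound for them. Whether (H2) can be removed for the fuzzy controller when (H1) holds is not settled here.
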